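# If one-way functions exist, minimizing Walshness can destroy neural-network representability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Chen, Jiang, Zhao and Luo showed that an $n$-qubit wavefunction of Walshness $\omega$ is approximated by a neural network of size $n^{O(\omega)}$, and proposed choosing the local basis by minimizing Walshness. We show that this choice can fail almost as badly as possible. Assuming one-way functions secure against polynomial-size circuits, we construct states of intrinsic Walshness at most $n^\delta$, for any $\delta>0$, that have accurate networks with $O(n)$ neurons in almost every local basis. Yet in every basis with Walshness at most $c_0n/\log n$, every efficiently evaluable network has vanishing fidelity. Assuming exponentially secure pseudorandom generators, the construction shows that the size bound is optimal up to a factor $O(\log^3n)$ in the exponent. We also prove two unconditional results. For explicit matrix product states, minimizing Walshness raises the connectivity needed by a restricted Boltzmann machine from $O(\log n)$ to $\Omega(\sqrt{n/\log n})$. For spin-1/2 Heisenberg antiferromagnets on connected bipartite graphs with equal sublattices, the Marshall basis is a global *maximizer* of Walshness.

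***Introduction.*** A neural quantum state (NQS) stores the amplitudes of a many-body state as the outputs of a network [1]. Amplitudes depend on the basis, so one would like a rule for choosing it. Paul *et al.* [2] recently gave such a rule. Their metric, Walshness, measures the degree of the wavefunction's Boolean Fourier expansion, a tool also used in Refs. [3, 4]. They proved that low Walshness guarantees a small network. Numerically, they found that minimizing it eases training in several models and can reproduce the Marshall sign rule.

Their guarantee is an upper bound, and the basis with the best upper bound need not have the smallest network. How much can be lost by minimizing Walshness? Does the bound $n^{O(\omega)}$ improve for states already known to have a small network in another basis?

Earlier work shows that a badly chosen basis can be costly. The closest result is due to Gao and Duan [5]. The two-dimensional cluster state is a small restricted Boltzmann machine (RBM), but one specially rotated version of it is not, unless the polynomial hierarchy collapses. Their extension to small constant error uses an average-case conjecture about that state. Yang *et al.* [6] related the effect of rotating a cluster chain to conditional correlations. Cortes *et al.* [7] observed that RBMs struggle to learn a parity constraint created by rotating an Ising ferromagnet. These results leave open whether a Fourier-based criterion avoids the bad bases.

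We show that it can single them out. Under a standard cryptographic assumption, there are states for which a random basis is good and *every* basis of low Walshness is bad. This holds at vanishing fidelity and for all efficiently evaluable architectures. We then give unconditional examples for RBMs and for antiferromagnets. Complete proofs are in the End Matter and the Supplemental Material.

***Main definitions and results.*** A local basis is a product $U=\bigotimes_jU_j$ of single-qubit unitaries, and the wavefunction in that basis is $\langle s|U|\psi\rangle$. Each qubit has a *Walsh axis* $\mathbf n_j$ and a perpendicular *readout axis* $\mathbf e_j$:
$$U_j^\dagger XU_j=\mathbf n_j\cdot\boldsymbol\sigma,\qquad U_j^\dagger ZU_j=\mathbf e_j\cdot\boldsymbol\sigma .$$
Measuring $\psi$ along the Walsh axes gives a string $r$, with $r_j=1$ for outcome $-1$. Its distribution $p$ is the Walsh spectrum. The fixed-basis and intrinsic Walshness [2] are
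$$\mathrm W^Z_\alpha[U\psi]=\frac1\alpha\log\mathbb E_{r\sim p}\,e^{\alpha|r|},\qquad \mathrm W_\alpha[\psi]=\min_U\mathrm W_\alpha^Z[U\psi],$$
where $\alpha>0$ and $|r|$ is the Hamming weight. The fidelity $\mathrm F$ of two nonzero vectors is the squared modulus of their normalized overlap.

We say that a wavefunction $f$ has *cost* $S$ if a Boolean circuit with $S$ gates outputs, for each $s$, a floating-point number within a factor of two of $|f(s)|^2$. The circuit may depend arbitrarily on the state and the basis. Any multilayer perceptron (MLP), RBM, autoregressive model or transformer that runs in polynomially many bit operations has polynomial cost. Models whose amplitudes are intractable sums, such as general deep Boltzmann machines, are not covered.

We use one of two assumptions.

**(A)** One-way functions secure against polynomial-size circuits exist. By Ref. [8], there is then a polynomial-time generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output on a random seed such circuits distinguish from uniform with only negligible advantage.

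**(B)** For some such $G$, some $b>0$ and all large $\lambda$, circuits of size $2^{b\lambda}$ have advantage at most $2^{-b\lambda}$.

**Theorem 1** (All low-Walshness bases can be hard). *Assume (A) and fix a sufficiently small $\delta>0$. There are a constant $c_0>0$ and a sequence of $n$-qubit states $\Psi$, with $n\to\infty$, such that for every $\alpha>0$:*

1. *$\mathrm W_\alpha[\Psi]=\omega\le n^\delta$.*
2. *MLPs with $O(n)$ neurons represent $\Psi$ exactly in the computational basis, and to infidelity $1/n$ in all local bases outside a set of Haar measure $1/n$. They use ReLU neurons and at most one exponential output.*
3. *In every local basis with $\mathrm W^Z_\alpha[U\Psi]\le c_0n/\log n$, fidelity $1/n$ requires superpolynomial cost.*

*Under (B), $\omega$ may be given any order of growth from $\log^4n$ to $n^\delta$, and the cost in part 3 is $\exp\Omega(\omega/\log^2n)$.*

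Walshness never exceeds $n$, so part 3 covers bases very far from the minimizer. It also holds whenever the Walsh spectrum has Rényi entropy, of any order, at most $c_0n/\log n$. Minimizing Fourier sparsity, or the Walsh complexity of Ref. [3], therefore fails on the same states.

Reference [2] guarantees size $\exp O(\omega\log n)$ in the minimizing basis. Under (B), this exponent is optimal up to $O(\log^3n)$, even for states that need only $O(n)$ neurons in almost every basis.

Some assumption is unavoidable at present. Our rotated amplitudes are exponential sums of efficiently computable terms, so an unconditional proof of part 3 would give superpolynomial circuit lower bounds for $\#\mathrm P$.

The construction starts from a case in which the minimization can be solved exactly.

**Proposition 1** (Conserved particle number). *Suppose $\psi$ is supported on strings of weight $\omega$, and each qubit equals $1$ with probability below $1/2$. Then $\mathrm W_\alpha[\psi]=\omega$ for all $\alpha>0$. The minimizers are exactly the bases with every $\mathbf n_j=\hat z$.*

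For a dilute state, then, Walshness puts every readout axis on the equator. Such a readout cannot distinguish $|0\rangle^{\otimes\ell}$ from $|1\rangle^{\otimes\ell}$, so it acts as a quantum eraser [9]. A random readout distinguishes them reliably once $\ell$ is a large multiple of $\log n$.

Our states are superpositions of branches labeled by a string $x$. One register stores $x$ in a dilute repetition code. A second stores a pseudorandom string derived from $x$, in a code that can be read in *every* local basis. In a random basis, a configuration reveals its branch, and the amplitude is essentially a single product. In a low-Walshness basis, the seed is erased while the pseudorandom string stays visible. A good network would have to recognize outputs of $G$ without their seeds. This last step adapts the familiar gap between generating a distribution and evaluating it [10].

An unconditional version holds for RBMs. As in Ref. [2], we measure their complexity by *connectivity*, the largest number of spins coupled to one hidden unit.

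**Theorem 2** (RBM connectivity). *For each $F_0\in(0,1)$ there is a sequence of matrix product states, with bounded bond dimension and nonnegative amplitudes, such that:*

1. *In the computational basis, and in all local bases outside a set of Haar measure $1/n$, a complex RBM with $\mathrm{poly}(n)$ hidden units and connectivity $O(\log n)$ attains infidelity $1/n$.*
2. *For every $\alpha>0$ and every Walshness-minimizing basis, a complex RBM with fidelity $F_0$ needs connectivity $\Omega(\sqrt{n/\log n})$, however many hidden units it has.*

***Applications in antiferromagnets.*** Reference [2] recovered the Marshall rule from symmetry-broken states of anisotropic magnets. For the isotropic model in which the rule originated, the minimization does the opposite.

Let $H=\sum_{\langle ij\rangle}J_{ij}\boldsymbol\sigma_i\cdot\boldsymbol\sigma_j$, with $J_{ij}>0$ on the edges of a connected bipartite graph whose sublattices $\Lambda,\Lambda'$ have equal size. The ground state $\psi$ is unique and is a singlet, and $M=\prod_{j\in\Lambda'}Z_j$ makes its amplitudes nonnegative [11]. Write $g_\alpha=\alpha^{-1}\log[(1+e^\alpha)/2]$.

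**Theorem 3** (The Marshall basis maximizes Walshness). *For this ground state and every $\alpha>0$,*
$$\min_U\mathrm W^Z_\alpha[U\psi]=\mathrm W^Z_\alpha[\psi]=\frac n2,\qquad \max_U\mathrm W^Z_\alpha[U\psi]=\mathrm W^Z_\alpha[M\psi]\ge ng_{2\alpha}.$$
*In every minimizing basis the amplitudes sum to zero, so no minimizer is sign-free.*

A Haar-random state has Walshness close to $ng_\alpha$ [2], and $g_\alpha<g_{2\alpha}$. Walshness thus rates the sign-free Heisenberg wavefunction as more complex than a random one.

***Outlook.*** These results are consistent with the theorems and numerical data of Ref. [2], but they limit how far those can be extended. Under (A), no general theorem can promise that lowering Walshness preserves a polynomial-size representation.

The states of Theorem 1 are engineered, and we do not claim that they are ground states of gapped local Hamiltonians. It remains open whether such ground states can show the same separation. We also leave open whether the threshold $n/\log n$ can be made linear, and what happens when Walshness is minimized over finite-depth circuits.

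## End Matter

### A. Proof of Proposition 1

We extend the Jensen argument used for GHZ states in Ref. [2]. Let $\nu_j<1/2$ be the probability that qubit $j$ equals $1$. Number conservation makes its Bloch vector $(1-2\nu_j)\hat z$. Hence
$$\mathrm W^Z_\alpha[U\psi]\ge\mathbb E|r|=\sum_j\frac{1-(1-2\nu_j)n_{j,z}}2\ge\sum_j\nu_j=\omega .$$
The second inequality is strict unless every $\mathbf n_j=\hat z$. In that case $|r|=\omega$ with certainty, and both are equalities. ∎

### B. Proof of Theorem 3

*Minimum.* All Bloch vectors of a singlet vanish, so $\mathrm W_\alpha^Z[U\psi]\ge\mathbb E|r|=n/2$. Equality holds exactly when $|r|=n/2$ with certainty. This is the case for $U=I$, because $\sum_jX_j\psi=0$. Every minimizer therefore has $p(0^n)=0$, which says that its amplitudes sum to zero.

*Maximum.* We use the valence-bond loop expansion [12]. Let $\Gamma=\prod_{j\in\Lambda'}(iY_j)$. Then
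$$H'=\Gamma H\Gamma^\dagger=\text{const}-4\sum_{\langle ij\rangle} J_{ij}P_{ij},$$
where $P_{ij}$ projects onto $|00\rangle+|11\rangle$. For a bijection $\tau:\Lambda\to\Lambda'$, put $|\tau\rangle=\bigotimes_{i\in\Lambda}(|00\rangle+|11\rangle)_{i,\tau(i)}$. Each $P_{ij}$ sends $|\tau\rangle$ to a positive multiple of some $|\tau'\rangle$.

The off-diagonal entries of $H'$ are nonpositive, so its unique ground state $\Gamma\psi$ can be taken nonnegative. Every string in its support has equally many ones on the two sublattices, and so occurs in some $|\tau\rangle$. Thus $\Gamma\psi$ has positive overlap with $\sum_\tau|\tau\rangle$. Applying $e^{-tH'}$ to this sum and letting $t\to\infty$ gives
$$\Gamma\psi=\sum_\tau a_\tau|\tau\rangle,\qquad a_\tau\ge0,$$
since a finitely generated cone is closed.

For Walsh axes $\mathbf n_j$ applied to $\Gamma\psi$, put $O_j=e^{-\alpha\mathbf n_j\cdot\boldsymbol\sigma/2}$. The Walshness is
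$$\frac n2+\frac1\alpha\log\sum_{\tau,\tau'}a_\tau a_{\tau'}\langle\tau|\textstyle\bigotimes_jO_j|\tau'\rangle .$$
Each matrix element factors over the loops of $\tau\cup\tau'$. A loop with $2v$ sites contributes the trace of a product of $2v$ matrices, each of the form $O_j$ or $O_j^{T}$. All have singular values $e^{\pm\alpha/2}$. By Hölder's inequality for Schatten norms, the trace has modulus at most $2\cosh(\alpha v)$.

Taking every $\mathbf n_j=\hat x$ attains this value on all loops at once. For $\psi$, these axes are $+\hat x$ on $\Lambda$ and $-\hat x$ on $\Lambda'$, which are the Walsh axes of $M$. So $M$ is a maximizer.

Finally, each loop contributes $2$ to $\langle\tau|\tau'\rangle$, and $\cosh(\alpha v)\ge(\cosh\alpha)^v$. The double sum is therefore at least $(\cosh\alpha)^{n/2}$ at the maximizer. This gives the bound $\frac n2+\frac n{2\alpha}\log\cosh\alpha=ng_{2\alpha}$. ∎

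## Supplemental Material

### I. Overview

Section II defines two encodings of a qubit and proves four lemmas. Section III proves a quantitative form of Theorem 1, and Section IV proves Theorem 2. Logarithms are natural, and $n$ is taken sufficiently large. We write $\mu_j=e_{j,z}$ for the tilt of a readout axis out of the equator, and set $\xi=n^{-8}$.

### II. Encoded states: definitions and properties

#### A. Cells

A *cell* is a set of qubits storing one logical qubit through an isometry $V$. With $|\chi\rangle=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$, we use two kinds:

- *Repetition cells:* $V|b\rangle=|b\rangle^{\otimes\ell}$.
- *Record cells:* $V|0\rangle=(|\chi\rangle|000\rangle)^{\otimes\ell}$ and $V|1\rangle=(|000\rangle|\chi\rangle)^{\otimes\ell}$.

In a given basis, a cell has outcome distributions $q_b(y)=|\langle y|UV|b\rangle|^2$ and *overlap* $B=\sum_y\sqrt{q_0(y)q_1(y)}$. In the computational basis $B=0$ for both kinds.

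**Lemma 1** (Overlaps). *A repetition cell has $B=\prod_j\sqrt{1-\mu_j^2}$. There is an absolute constant $\beta<1$ such that a record cell has $B\le\beta^\ell$ in every local basis.*

*Proof.* Overlaps multiply over independent factors, which gives the first claim. For the second, compactness reduces the claim to showing that $|000\rangle$ and $|\chi\rangle$ never have the same outcome distribution.

Their one-site means are $\mu_j$ and $\mu_j/3$, so equality would force all three readout axes onto the equator. Their two-site correlations would then be $0$ and $\frac23\mathbf e_i\cdot\mathbf e_j$. But three unit vectors in a plane cannot be pairwise orthogonal. ∎

Put $\gamma=\max\{\beta^{1/2},(2/3)^{1/4}\}$. We always choose $\ell=\Theta(\log n)$ large enough that
$$\sqrt2\,n\gamma^\ell\le\xi. \tag{1}$$

#### B. Single-branch approximation

A *decoder* for a cell is a map $d$ from outcomes to $\{0,1\}$ with $q_{d(y)}(y)\ge\frac14q_{1-d(y)}(y)$ for all $y$. The sum of its two error probabilities is
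$$\sum_yq_{1-d(y)}(y)\le2B. \tag{2}$$
Define $\widetilde V$ by $\langle y|\widetilde V|b\rangle=\mathbf 1[d(y)=b]\,\langle y|UV|b\rangle$. Its columns are orthogonal and have norm at most one, so $\|\widetilde V\|\le1$. The left side of (2) is the squared Frobenius norm of $UV-\widetilde V$. By telescoping, any collection of cells satisfies
$$\Big\|\bigotimes UV-\bigotimes\widetilde V\Big\|\le\sum_{\text{cells}}\sqrt{2B}. \tag{3}$$

**Lemma 2** (Random bases). *Let $\Psi=(\bigotimes V)\phi$ encode a unit vector $\phi$. For any choice of decoders, set*
$$f(s)=\phi(d(s))\prod_{\text{cells}}\langle s_{\rm cell}|UV|d(s_{\rm cell})\rangle. \tag{4}$$
*Then $f=\Psi$ for $U=I$, and $\|U\Psi-f\|\le n^{-4}$ outside a set of bases of Haar measure $n^{-4}$.*

*Proof.* We have $f=(\bigotimes\widetilde V)\phi$, so (3) applies. In a Haar-random basis the $\mu_j$ are independent and uniform on $[-1,1]$, and $\mathbb E(1-\mu_j^2)^{1/4}\le(2/3)^{1/4}$. By Lemma 1 and (1), the right side of (3) has mean at most $\xi$. Markov's inequality finishes the proof. ∎

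#### C. Low Walshness forces equatorial readout

One quantity controls all the Fourier criteria in the main text:
$$\Delta(U)=-\log\max_{r_0}\mathbb E_{r\sim p}\,e^{-|r\oplus r_0|}.$$
Jensen's inequality gives $\Delta\le\mathbb E|r|\le\mathrm W^Z_\alpha$. Also $\Delta\le-\log\max_rp(r)$, which is at most every Rényi entropy of $p$.

**Lemma 3** (Total tilt). *If a unit vector $\Psi$ has $K$ nonzero amplitudes in the computational basis, then $\sum_j\mu_j^2\le7(\Delta(U)+\log K)$.*

*Proof.* Write $e^{-\Delta}=\langle\Psi|O|\Psi\rangle$ with $O=\bigotimes_jO_j$, where $O_j$ has eigenvalues $1$ and $e^{-1}$ on the two eigenvectors of $\mathbf n_j\cdot\boldsymbol\sigma$. The triangle and Cauchy–Schwarz inequalities give
$$e^{-\Delta}\le\Big(\sum_s|\Psi(s)|\,\|O^{1/2}|s\rangle\|\Big)^2\le K\max_s\langle s|O|s\rangle .$$
Since $\mathbf e_j\perp\mathbf n_j$, we have $\mu_j^2\le1-n_{j,z}^2\le2(1-|n_{j,z}|)$. Therefore
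$$\langle s_j|O_j|s_j\rangle\le1-(1-e^{-1})\frac{1-|n_{j,z}|}2\le e^{-\mu_j^2/7}.$$
Multiply over $j$ and take logarithms. ∎

#### D. From fidelity to a statistical test

Consider a unit vector $\Psi=\sum_{c\in T}|\Phi_c\rangle_A|c\rangle_R$. Here register $R$ consists of $L$ record cells encoding $c$, and $T\subseteq\{0,1\}^L$ has at most $\theta2^L$ elements, with $\theta\le1$. Write configurations as $s=(u,y)$, and put
$$\pi(u,c)=|\langle u|U_A|\Phi_c\rangle|^2,\qquad q(y|c)=|\langle y|U_R|c\rangle_R|^2 .$$
For a distribution $\rho$ on pairs $(u,c)$, let $\rho[E]$ be the probability that $(u,y)\in E$ when $(u,c)\sim\rho$ and $y\sim q(\cdot|c)$.

Given a distribution $Q$ on $u$, define the reference distribution $\pi_0(u,c)=2^{-L}Q(u)$. It induces on configurations the law
$$P_0(u,y)=Q(u)\prod_{\text{record cells}}\tfrac12\big(q_0(y_{\rm cell})+q_1(y_{\rm cell})\big). \tag{5}$$
Set $t=\sqrt{\theta+\xi}$. Call $E$ a *level set* of a unit vector $f$ if $t|f|^2>P_0$ on $E$ and $t|f|^2\le8P_0$ off $E$.

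**Lemma 4** (Fidelity bound). *Let $E$ be a level set of $f$. Suppose a distribution $\rho$, whose support contains that of $\pi$, satisfies $\sum\pi^2/\rho\le3$ and $\rho[E]\le\pi_0[E]+\eta$ with $\eta\ge0$. Then $\mathrm F(f,U\Psi)=O(\sqrt{t+\eta})$, with an absolute constant.*

*Proof.* Summing $P_0<t|f|^2$ over $E$ gives $\pi_0[E]\le t$. The conditional probability of $E$ given $(u,c)$ lies in $[0,1]$, so Cauchy–Schwarz gives
$$\pi[E]\le\sqrt{3\rho[E]}\le\sqrt{3(t+\eta)}.$$

Obtain $\widetilde\Psi$ from $U\Psi$ by replacing $UV$ with $\widetilde V$ on the record cells only. By Lemma 1, (1) and (3), $\|U\Psi-\widetilde\Psi\|\le\xi$. Also $\|\widetilde\Psi\|\le1$, and
$$|\widetilde\Psi(u,y)|^2=\pi(u,d(y))\,q(y|d(y)).$$
Thus $\widetilde\Psi$ has weight at most $\pi[E]$ on $E$, and it vanishes outside $T'=\{(u,y):d(y)\in T\}$.

Under $\pi_0$, the event $T'$ requires either $c\in T$ or a decoding error. By (2), $P_0(T')\le\theta+2L\beta^\ell\le t^2$. Hence $f$ has weight at most $8t$ on $T'\setminus E$. Splitting the overlap between $E$ and $T'\setminus E$ yields
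$$\sqrt{\mathrm F}\le\xi+\sqrt{\pi[E]}+\sqrt{8t},$$
which proves the claim. ∎

To verify the condition $\sum\pi^2/\rho\le3$, we use the following identity. For four-wise independent uniform signs $\epsilon_i$ and complex numbers $a_i$,
$$\mathbb E\Big|\sum_i\epsilon_ia_i\Big|^4=2\Big(\sum_i|a_i|^2\Big)^2+\Big|\sum_ia_i^2\Big|^2-2\sum_i|a_i|^4\le3\Big(\sum_i|a_i|^2\Big)^2. \tag{6}$$

### III. Lower bounds for general networks

#### A. The states

Let $m=2^k$, let $24k\le\lambda\le m$, and let $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ have a circuit with $|G|$ gates. Set
$$N=3\lambda,\qquad L=5Nk+2\lambda,\qquad\ell=C_0k,\qquad n=\ell(Nm+6L).$$
For large $k$ we have $m\le n\le m^3$. So $2^{-\lambda}\le\xi$, and a large absolute integer $C_0$ ensures (1).

Register $A$ has $N$ blocks, each made of $m$ repetition cells. For $x=(x_1,\dots,x_N)$ with $x_i\in\{0,1\}^k$, the state $|x\rangle_A$ has cell $x_i$ of block $i$ set to $1$ and all other cells set to $0$.

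Identify $x$ with an element of the field $\mathbb F$ of order $2^{Nk}$. For a key $\kappa=(\kappa_0,\dots,\kappa_4)\in\mathbb F^5$, define
$$h_\kappa(x)=\text{first $\lambda$ bits of }\kappa_0x,\qquad \epsilon_\kappa(x)=(-1)^{\text{first bit of }\kappa_1+\kappa_2x+\kappa_3x^2+\kappa_4x^3}.$$
For a uniform key, $h_\kappa$ is a universal hash: distinct inputs collide with probability $2^{-\lambda}$. The signs are four-wise independent by polynomial interpolation. The state is
$$|\Psi\rangle=2^{-3Nk}\sum_{\kappa,x}\epsilon_\kappa(x)\,|x\rangle_A\,\big|\kappa,\,G(h_\kappa(x))\big\rangle_R. \tag{7}$$
Keeping the key in superposition lets us average over it even though the basis is chosen after the state.

**Theorem 4.** *There is an absolute constant $C_1$ such that the following hold for all large $k$.*

*(a) For all $\alpha>0$, $\mathrm W_\alpha[\Psi]=\omega=(N+L)\ell=\Theta(\lambda\log^2n)$.*

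*(b) Part 2 of Theorem 1 holds with $O(n)+(\lambda k+|G|)^{C_1}$ neurons.*

*(c) Let $\eta_G$ be the best advantage with which a circuit of size $(S+n)^{C_1}$ distinguishes $G(z)$, for uniform $z$, from a uniform string. If $\Delta(U)\le n/(200\ell)$, then every $f$ of cost $S$ satisfies*
$$\mathrm F(f,U\Psi)=O\big(n^{-2}+\sqrt{\eta_G}\big).$$

*Proof of (a).* Each block and each record cell contains exactly $\ell$ ones. A qubit equals $1$ with probability $1/m$ in $A$, and at most $1/3$ in $R$. Apply Proposition 1. ∎

#### B. From random bases to small networks

*Proof of (b).* Up to normalization, the logical amplitude $\phi$ takes values in $\{0,\pm1\}$. To compute it, first check that each block has exactly one occupied cell and read off $x$. This takes $O(Nm)$ ReLU neurons in constant depth. Checking the record and computing the sign is then a Boolean circuit of size $\mathrm{poly}(\lambda k+|G|)$, which ReLU neurons simulate gate by gate.

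In the computational basis, $O(n)$ further neurons read each cell and check that it lies in the support of a codeword. All nonzero amplitudes have the same modulus, so this represents $\Psi$ exactly.

In a random basis we implement (4). Divide repetition cells into single qubits and record cells into triples, and call these *groups*. Each cell amplitude is a product of group amplitudes. Projecting one qubit onto a Haar-random vector multiplies a norm by less than $a$ with probability $O(a^2)$. So, except with exponentially small probability, all group amplitudes have modulus at least $2^{-n}$. The network has four stages.

1. With $O(n)$ neurons, compute the indicator of each possible outcome of each group.
2. The log-likelihood ratio of a cell is linear in these indicators. Round its coefficients to multiples of $1/n$, which changes it by at most $1/2$, and call the result $\zeta$. Then $\mathrm{ReLU}(n\zeta)-\mathrm{ReLU}(n\zeta-1)$ is a decoder.
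3. With $O(n)$ neurons, multiply each indicator by its cell's decoded bit and by the complement of that bit. A logarithm of the product in (4) is a complex linear combination of these outputs. Carry it forward, with four neurons per layer, while computing $\phi$ as above.
4. Add $i\pi$ if $\phi<0$, add $-n$ if $\phi=0$, and exponentiate.

Since $\bigotimes\widetilde V$ is a contraction, the treatment of zeros changes $f$ by at most $e^{-n}2^{n/2}$ in norm. Rounding the coefficients of the logarithm to $O(\log n)$ bits changes each amplitude by a relative error $O(n^{-3})$. Infidelity is at most the squared distance to the normalized target, so Lemma 2 completes the proof. ∎

#### C. From low Walshness to hard wavefunctions

*Proof of (c).* We verify the hypotheses of Lemma 4. The record is $c=(\kappa,w)$ with $w$ in the image of $G$, so we may take $\theta=2^{-\lambda}$ and $t=O(n^{-4})$.

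*Step 1: the readout is nearly equatorial.* The state has $K=2^{6Nk}3^{L\ell}$ nonzero amplitudes, so $\log K\le2\omega$. Also $\omega=o(Nm)$ and $n/\ell=(1+o(1))Nm$. Lemma 3 gives $\sum_j\mu_j^2\le Nm/20$.

Up to a phase, replace each $U_j$ by a unitary within distance $2^{-n}$ whose entries have $O(n)$-bit rational real and imaginary parts. Such unitaries exist by stereographic projection of $\mathrm{SU}(2)=S^3$. This changes $\sqrt{\mathrm F}$ by at most $n2^{-n}$ and leaves
$$\sum_j\mu_j^2\le Nm/16. \tag{8}$$

*Step 2: removing interference.* Let $\rho$ be the law of $(u,\kappa,G(h_\kappa(x)))$, where $x$ and $\kappa$ are independent and uniform, and $u$ has conditional law $|\langle u|U_A|x\rangle|^2$. With sums over those $x$ for which $G(h_\kappa(x))=w$,
$$\pi(u,\kappa,w)=2^{-6Nk}\Big|\sum_x\epsilon_\kappa(x)\langle u|U_A|x\rangle\Big|^2,\qquad \rho(u,\kappa,w)=2^{-6Nk}\sum_x|\langle u|U_A|x\rangle|^2 .$$
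Neither $\rho$ nor the range of summation depends on $\kappa_1,\dots,\kappa_4$. Averaging over these with (6) gives $\sum\pi^2/\rho\le3$. We take $Q$ to be the marginal of $u$ under $\rho$.

*Step 3: the seed is erased.* Let $v_{i,a}$ be the total variation distance between the two outcome distributions of cell $a$ in block $i$. By Lemma 1,
$$v_{i,a}^2\le1-B^2\le\sum_{j\in\text{cell}}\mu_j^2 .$$
Given $x_i=a$, the outcome law of block $i$ is within $v_{i,a}$ of that of an empty block. So the best probability of guessing $x_i$ is at most $\frac1m+\frac1m\sum_av_{i,a}$. By (8) and Cauchy–Schwarz, the average of these bounds over $i$ is at most $\frac1m+\frac14\le\frac12$.

The blocks are independent, so their guessing probabilities multiply. The AM–GM inequality gives $P_{\rm guess}(x|u)\le2^{-N}=2^{-3\lambda}$.

We now use the leftover hash lemma with side information [13]. For a universal hash with $\lambda$ output bits and a key independent of $(x,u)$, it states that $(u,\kappa,h_\kappa(x))$ is within total variation distance $\frac12\sqrt{2^\lambda P_{\rm guess}(x|u)}$ of $(u,\kappa,z)$, where $z$ is uniform and independent of $(u,\kappa)$. Hence $\rho$ is within $2^{-\lambda}$ of the law $\pi_1$ of $(u,\kappa,G(z))$.

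*Step 4: a network gives a test for $G$.* Let $\widetilde f(s)$ be the circuit's estimate of $|f(s)|^2$. Choose a power of two $\Theta$ between $2\|f\|^2/t$ and $4\|f\|^2/t$. Then
$$E=\{s:\widetilde f(s)>\Theta P_0(s)\}$$
is a level set of $f/\|f\|$. The exponent of $\Theta$ has $O(S+n)$ bits and can be hardwired.

The distribution $Q$ is a product over blocks, each factor a mixture of $m$ product distributions. So (5) can be evaluated exactly with $\mathrm{poly}(n)$ gates, and membership in $E$ can be decided with $\mathrm{poly}(S+n)$ gates.

Given a challenge string $w$, sample $u\sim Q$, a uniform key $\kappa$, and $y\sim q(\cdot|\kappa,w)$. Accept if $(u,y)\in E$. The sampling takes $\mathrm{poly}(n)$ gates, up to total variation error $2^{-n}$. Apart from this error, the acceptance probability is $\pi_1[E]$ for $w=G(z)$, and $\pi_0[E]$ for uniform $w$. Fixing the random bits to their best values gives a deterministic circuit. Therefore
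$$\rho[E]\le\pi_0[E]+\eta_G+2^{-\lambda}+2^{1-n}.$$
Lemma 4 now proves (c). ∎

*Proof of Theorem 1.* Under (A), take $\lambda=\lceil m^{\delta/2}\rceil$. Then $\omega\le n^\delta$, and for small $\delta$ the neuron count in (b) is $O(n)$. Since $n$ is polynomial in $\lambda$, the advantage $\eta_G$ is negligible for every polynomial $S$. Part 3 and its entropy version follow from (c), because $\ell=\Theta(\log n)$ and $\Delta$ is bounded by both Walshness and entropy.

Under (B), choose $\lambda=\Theta(\omega/k^2)$ for the desired order of $\omega$. The neuron count is again $O(n)$. By (c), fidelity $1/n$ forces $(S+n)^{C_1}>2^{b\lambda}$. Since $\lambda=\Omega(\log^2n)$, this gives $S=2^{\Omega(\lambda)}$. ∎

### IV. Restricted Boltzmann machines

Here $m=2^k\ge4$ is a constant, $N\to\infty$, and $\ell=\Theta(\log N)$ satisfies (1). Keep register $A$, and let $L=Nk$ record cells store the differences $c_i=x_i\oplus x_{i+1}$ around a ring:
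$$|\Psi'\rangle=m^{-N/2}\sum_x|x\rangle_A\,|x_1\oplus x_2,\dots,x_N\oplus x_1\rangle_R .$$
This is an encoded version of $k$ cluster chains, on $n=N\ell(m+6k)$ qubits. Its amplitudes are nonnegative.

Place the record of $c_i$ directly after block $i$. At a cut in that stretch, fixing $x_1,x_i,x_{i+1}$ leaves a state that factorizes, except for at most one copy of $\chi$. So the bond dimension is at most $2m^3$.

*Proof of Theorem 2, part 1.* The logical amplitude is a product of constraints between neighboring blocks and their records. So (4) is a product of $O(n)$ functions of $O(\log n)$ spins each. Perturb these by an arbitrarily small amount so that none vanishes, and expand their logarithms in Walsh characters. This gives $\mathrm{poly}(n)$ terms of degree $O(\log n)$.

By the one-hidden-unit lemma in the supplement of Ref. [2], the exponential of any complex multiple of a character is realized, up to a constant and visible biases, by at most one hidden unit attached to that character's spins. Lemma 2 gives the claimed accuracy. ∎

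*Proof of Theorem 2, part 2.* By Proposition 1, every minimizing basis has all $\mu_j=0$. We apply Lemma 4 with $Q$ uniform, $T=\{c:\bigoplus_ic_i=0\}$ and $\theta=1/m$. Let $\rho$ be uniform on the pairs $(u,c)$ with $c\in T$.

All entries of $U_j$ have modulus $2^{-1/2}$. Its columns are orthogonal, so $\langle u_j|U_j|1\rangle/\langle u_j|U_j|0\rangle$ is a fixed phase times $(-1)^{u_j}$. Each $c\in T$ comes from $m$ strings $x$, and these occupy different cells of the first block. For uniform $u$, their amplitudes thus carry independent uniform signs, apart from fixed phases and a common factor of constant modulus. Equation (6) gives $\sum\pi^2/\rho\le3$.

Let $f$ be a normalized RBM of connectivity at most $D$, where $1\le D<N$. An arbitrarily small change of biases makes it nowhere zero. Take $E=\{t|f|^2>P_0\}$.

Sample $u$ in advance. For each record cell, also sample in advance one outcome from $q_0$ and one from $q_1$. Each bit of $c$ now selects one of two fixed outcomes, so each spin depends on at most one bit of $c$. Consequently $\log(t|f|^2/P_0)$ is a real polynomial in $c$ of degree at most $D$, and $E$ is the event that it is positive. Subtracting a tiny constant removes its zeros without changing this event.

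Aspnes *et al.* [14] proved that the sign of a degree-$D$ polynomial in $N$ bits differs from parity on at least
$$\sum_{i\le(N-D-1)/2}\binom Ni$$
inputs. Applied to the polynomial and its negative, this bounds the correlation of its sign with parity by $O(D/\sqrt N)$. The bound extends to a parity of more than $N$ bits by fixing all but $N$ of its bits, along with every bit outside it.

Now
$$\rho(u,c)=\pi_0(u,c)\sum_{v\in\{0,1\}^k}(-1)^{v\cdot\bigoplus_ic_i},$$
and each term with $v\ne0$ is a parity of at least $N$ bits. Averaging over the advance samples gives $\rho[E]\le\pi_0[E]+O(mD/\sqrt N)$. By Lemma 4,
$$\mathrm F(f,U\Psi')^2=O\big(m^{-1/2}+n^{-4}+mD/\sqrt N\big).$$
Choose $m$ large in terms of $F_0$. Then fidelity $F_0$ forces $D=\Omega(\sqrt N)=\Omega(\sqrt{n/\log n})$. ∎
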